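\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\term}[1]{{\it #1}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\pa}[1]{\mathrm{pa}_{#1}}
\newcommand{\sparse}{\mathop{\mathrm{sparse}}}
\newcommand{\cov}{\mathop{\mathrm{cov}}}
\newcommand{\artanh}{\mathop{\mathrm{artanh}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf Identifying Tree Linear Cascades with Correlated Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tree-structured linear structural equation models whose errors may all be correlated.
For uncorrelated errors, Landolfi and Lall showed that the tree is the maximum spanning tree of the squared correlations.
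We find, edge by edge and in closed form, the exact condition number of the errors at which identifiability is lost, and we prove that the same spanning tree is correct all the way up to this threshold.
The threshold involves neither the size of the tree nor its depth or degrees.
We also give a test which certifies an edge from observed correlations under a weaker assumption on the errors.
We finish with consequences for pairwise bounds on the error correlations, for polytrees, and for finite samples.
\end{abstract}

\section{Introduction}
\label{section:introduction}

A structural equation model explains each measured variable by a few others and an error.
The errors collect whatever was not measured.
When one unmeasured influence reaches several variables, as a shared load does in a computer system, their errors are correlated \cite{pearl}.

Guarantees for recovering a tree usually exclude this possibility.
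Landolfi and Lall \cite{landolfi} consider \term{tree linear cascades} $x = Ax + e$, in which $A$ is supported on a rooted tree $T$ and $\cov(e)$ is diagonal.
They prove, whatever the distribution of $e$, that $T$ is the unique maximum spanning tree of the squared correlations of $x$.
This leaves two questions: (a) how much correlation among the errors does identifiability tolerate, and (b) does one need a new method to tolerate that much?

\paragraph{Correlated Errors}
We answer both questions for errors satisfying $D \preceq \cov(e) \preceq \kappa D$, where $D$ is diagonal.
Suppose that, if the error covariance were $D$, an edge would have correlation $\rho$ and its strongest neighboring edge would have correlation $\nu$.
The edge is identifiable for all admissible errors if and only if
\[
  \kappa < \mu + \sqrt{1+\mu^2},
  \quad\text{where}\quad
  \mu = \abs{\rho}\sqrt{\frac{1-\nu^2}{1-\rho^2}}.
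\]
Under the same condition, the edge lies in every maximum spanning tree.
So no new method is needed, and one does not have to know $\kappa$.
The theorem of \cite{landolfi} is the case $\kappa = 1$.

\paragraph{Certifying Edges}
The condition above involves the model's parameters.
A user would prefer one involving $\cov(x)$.
Suppose the errors in each subtree have canonical correlation at most $\eta$ with the remaining errors.
Take two variables whose partial correlation given any third exceeds $\eta$ in magnitude, and whose correlation exceeds $\eta/\sqrt{1-\eta^2}$ in magnitude.
We show that they are adjacent both in $T$ and in every maximum spanning tree.

\paragraph{Contributions}
Our main results are the exact threshold and its attainment by the spanning tree (Theorem~\ref{theorem:main}), and the certificate (Theorem~\ref{theorem:certificate}).
Each rests on an inequality for four vectors (Lemmas~\ref{lemma:four} and \ref{lemma:observed}).
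We have not found these theorems or inequalities in earlier work.
Three corollaries treat pairwise error correlations (Corollary~\ref{corollary:pairwise}), polytrees (Corollary~\ref{corollary:polytree}) and samples (Corollary~\ref{corollary:samples}).

\paragraph{Outline}
Section~\ref{section:notation} fixes notation and Section~\ref{section:related} describes earlier results.
Section~\ref{section:cascades} gives the threshold and Section~\ref{section:certificate} the certificate.
Sections~\ref{section:connections} and \ref{section:empirical} contain the corollaries, and Section~\ref{section:conclusion} concludes.
The lemmas are in the Appendix.

\subsection{Notation and preliminaries}
\label{section:notation}

All trees have vertex set $\set{1,\dots,d}$, with $d \geq 3$.
In a rooted tree $(T,r)$, the parent of $i \neq r$ is $\pa{i}$, and the \term{subtree} of $i$ consists of $i$ and its descendants.
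Following \cite{landolfi}, $\sparse(T,r)$ is the set of $A \in \R^{d\times d}$ with $A_{ij} = 0$ unless $j = \pa{i}$.
We write $P \preceq Q$ if $Q - P$ is positive semidefinite.

A positive definite matrix $\Sigma$ defines an inner product on linear combinations of $x_1,\dots,x_d$ by $\ip{x_i}{x_j} = \Sigma_{ij}$.
The \term{correlation} of two vectors is the cosine of their angle.
The \term{residual} of a vector on some others is its component orthogonal to them, and a \term{partial correlation} is a correlation of residuals.
We write $\rho_{ij}$ for the correlation of $x_i$ and $x_j$, and $\rho_{ij\mid k}$ for their partial correlation given $x_k$.
These depend only on $\Sigma$.
For distinct $i,j,k$,
\begin{equation}
  (1-\rho_{ij}^2)(1-\rho_{ik\mid j}^2) = (1-\rho_{ik}^2)(1-\rho_{ij\mid k}^2),
  \label{equation:exchange}
\end{equation}
since each side is the fraction of the variance of $x_i$ left after regression on $x_j$ and $x_k$.
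For $\abs{t}<1$ define $z(t) = \artanh\abs{t}$, so that $\sinh z(t) = \abs{t}/\sqrt{1-t^2}$.

A \term{maximum spanning tree of $x$} is a tree maximizing the sum of $\rho_{ij}^2$ over its edges, computed with $\Sigma = \cov(x)$.
A \term{rival} of an edge $\set{i,j}$ of $T$ is any other pair $\set{u,v}$ whose path in $T$ uses that edge.
We label it so that the path visits $u,i,j,v$ in this order, allowing $u=i$ or $v=j$.
We use the standard \term{cut rule}: an edge strictly heavier than all of its rivals lies in every maximum spanning tree.

\section{Related Work}
\label{section:related}

The spanning tree method is due to Chow and Liu \cite{chow}.
The work closest to ours is that of Landolfi and Lall \cite{landolfi}, which has a counterpart for stochastic processes in \cite{materassi}.
The method also recovers the skeleton of a polytree \cite{rebane}, and this has been analyzed for linear models by Lou, Hu and Li \cite{lou} and by Tramontano, Monod and Drton \cite{tramontano}.
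Error exponents for Gaussian trees are studied in \cite{tan}.
Wang et al.\ \cite{wang} obtain the minimax sample complexity for Gaussian polytrees with a different algorithm, which thresholds partial correlations given at most one variable.
The form of our condition \eqref{equation:certificate} comes from their strong tree-faithfulness assumption.
The exact recovery results in these papers assume independent or uncorrelated errors.

A second line of work perturbs a tree model.
Katiyar, Hoffmann and Caramanis \cite{katiyar} add independent measurement noise, and Casanellas, Garrote-L\'opez and Zwiernik \cite{casanellas} characterize when the Chow-Liu tree survives such noise.
Boix-Adser\`a, Bresler and Koehler \cite{boix} perturb the correlations of an Ising tree entrywise.
They show that Chow-Liu can then be far from optimal for prediction, in contrast with what we find for structure recovery.
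Jog and Loh \cite{jog} bound the Kullback-Leibler separation between Gaussian models with different graphs.
The idea of comparing the perturbation an algorithm tolerates with the largest any algorithm could tolerate, including edge by edge, appears in Atteson's analysis of neighbor joining \cite{atteson}.

Correlated errors are central to the study of confounding.
For tree-shaped models, the identifiability of the coefficients is treated in \cite{zander,generic}, with the tree and the zero pattern of $\cov(e)$ given.
Methods which learn the graph use low-rank confounding \cite{chandrasekaran,yu}, or non-Gaussianity together with restrictions on which pairs are confounded \cite{wangdrton}.
We restrict only the size of the correlations.

Two classical tools enter our proofs.
They are Wright's path rule \cite{wright} and Wielandt's inequality on the distortion of angles \cite[Section 7.4]{horn}.

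\section{Cascades with correlated errors}
\label{section:cascades}

Some bound on the error correlations is unavoidable.
Without one, every $x$ satisfies $x = Ax+e$ for every $A$, by taking $e = (I-A)x$.
In this section we use a bound which does not depend on the units of the variables.

\subsection{Definition}

Let $A \in \sparse(T,r)$, let $D$ be diagonal and positive definite, and let $\kappa \geq 1$.
A zero-mean random vector $x$ is a \term{$\kappa$-cascade on $T$}, with parameters $(A,D)$, if
\begin{equation}
  x = Ax + e
  \quad\text{and}\quad
  D \preceq \cov(e) \preceq \kappa D.
  \label{equation:cascade}
\end{equation}
The $1$-cascades are the tree linear cascades of \cite{landolfi}.
If the correlation matrix of $e$ has condition number at most $\kappa$, then the second condition holds with $D$ a multiple of the diagonal of $\cov(e)$.

The \term{nominal covariance} is $\Sigma^0 = (I-A)^{-1}D(I-A)^{-\top}$.
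We mark quantities computed from it with a $0$.
With $\Sigma = \cov(x)$, the second condition in \eqref{equation:cascade} is equivalent to
\begin{equation}
  \Sigma^0 \preceq \Sigma \preceq \kappa\Sigma^0.
  \label{equation:sandwich}
\end{equation}

We call $T$ \term{identifiable at level $\kappa$}, for the parameters $(A,D)$, if no $\kappa$-cascade with these parameters is also a $\kappa$-cascade on another tree.
The other tree may have any root and any parameters.

\subsection{The tolerance of an edge}

For an edge $\set{i,j}$ of $T$, let $\nu_{ij}$ be the largest magnitude of the nominal correlation on another edge of $T$ containing $i$ or $j$.
Define
\[
  \mu_{ij} = \abs{\rho^0_{ij}}\sqrt{\frac{1-\nu_{ij}^2}{1-(\rho^0_{ij})^2}},
  \qquad
  \kappa_{ij} = \mu_{ij} + \sqrt{1+\mu_{ij}^2}.
\]
We call $\kappa_{ij}$ the \term{tolerance} of the edge.
It satisfies $\sinh\log\kappa_{ij} = \mu_{ij}$, and exceeds $1$ exactly when the edge's coefficient in $A$ is nonzero.

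If every edge has nominal correlation $\rho > 0$, then every tolerance is $\rho + \sqrt{1+\rho^2}$.
For $\rho = 3/4$ this equals $2$, on a tree of any size and shape.

\subsection{The spanning tree attains the threshold}

The theorem below has two parts.
Most of the work lies in the spanning tree claim of the first part, which we defer to Lemmas~\ref{lemma:four} and \ref{lemma:rivals}.

\begin{theorem}
\label{theorem:main}
Let $A \in \sparse(T,r)$, let $D$ be diagonal and positive definite, let $\kappa\geq 1$, and let $\set{i,j}$ be an edge of $T$.

(a) Suppose $\kappa < \kappa_{ij}$, and let $x$ be any $\kappa$-cascade with parameters $(A,D)$.
Then $\set{i,j}$ lies in every maximum spanning tree of $x$, and in every tree on which $x$ is a $\kappa$-cascade.

(b) Suppose $\kappa \geq \kappa_{ij}$.
Then some Gaussian $\kappa$-cascade with parameters $(A,D)$ is also a $\kappa$-cascade on a tree without the edge $\set{i,j}$.
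If all edge coefficients in $A$ are nonzero, so are those on the second tree.

Consequently, $T$ is identifiable at level $\kappa$ if and only if $\kappa < \min_{\set{i,j}\in T}\kappa_{ij}$.
Whenever it is identifiable, $T$ is the unique maximum spanning tree of every $\kappa$-cascade with these parameters.
\end{theorem}

\begin{proof}
(a) By \eqref{equation:sandwich} and Lemma~\ref{lemma:rivals}, the edge is strictly heavier than its rivals, and so the cut rule applies.
By Lemmas~\ref{lemma:wielandt} and \ref{lemma:nominal}(iii), every $k \notin \set{i,j}$ satisfies
\[
  z(\rho_{ij\mid k}) \geq \log\kappa_{ij} - \tfrac12\log\kappa > \tfrac12\log\kappa.
\]
Suppose $x$ were a $\kappa$-cascade on a tree in which some $k$ lies strictly between $i$ and $j$.
The nominal partial correlation for that cascade is zero, so Lemma~\ref{lemma:wielandt} would give $z(\rho_{ij\mid k}) \leq \frac12\log\kappa$, a contradiction.

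(b) It is enough to treat $\kappa = \kappa_{ij}$.
Label the endpoints so that $\nu_{ij}$ is attained on an edge $\set{j,k}$.
Let $T'$ be $T$ with $\set{i,j}$ replaced by $\set{i,k}$, and root both trees at $k$.
Let $A' \in \sparse(T',k)$ hold the nominal regression coefficient of each variable on its parent in $T'$.
By Lemma~\ref{lemma:nominal}(i), these are nonzero if the edge coefficients in $A$ are.
Define the linear combinations $e' = (I-A')x$.

The span of $e'_i$ and $e'_j$ is the nominal orthogonal complement of $x_k$ in the span of $x_i,x_j,x_k$.
The nominal residuals of $x_i$ and $x_j$ on their parents in $(T,k)$ span the same plane, and all other vertices have the same parent in both trees.
So by Lemma~\ref{lemma:nominal}(ii) the components of $e'$ are nominally orthogonal, except possibly for the pair $e'_i,e'_j$.

Let $p$ and $q$ be nominal unit vectors along $e'_i$ and $e'_j$, signed so that $\theta = \ip{p}{q}_0 \geq 0$.
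By Lemma~\ref{lemma:nominal}(iii), $z(\theta) = \log\kappa$, that is, $\kappa^2 = (1+\theta)/(1-\theta)$.
Put $w = (p-q)/\norm{p-q}_0$.
For $t = 1,2$ define $\Sigma^{(t)}$ by
\[
  \ip{f}{g}_t = \ip{f}{g}_0 + (\kappa^t-1)\ip{f}{w}_0\ip{g}{w}_0.
\]
This multiplies squared length by $\kappa^t$ along $w$ and leaves it unchanged on the orthogonal complement.
Hence
\begin{equation}
  \Sigma^0 \preceq \Sigma^{(1)} \preceq \kappa\Sigma^0,
  \qquad
  \kappa^{-1}\Sigma^{(2)} \preceq \Sigma^{(1)} \preceq \Sigma^{(2)}.
  \label{equation:midpoint}
\end{equation}
Moreover $\ip{p}{q}_2 = \theta - (\kappa^2-1)(1-\theta)/2 = 0$, and the other components of $e'$ are nominally orthogonal to $w$.
Therefore $D' = \kappa^{-1}(I-A')\Sigma^{(2)}(I-A')^\top$ is diagonal.
By \eqref{equation:midpoint}, a zero-mean Gaussian vector with covariance $\Sigma^{(1)}$ is a $\kappa$-cascade both on $T$ with parameters $(A,D)$ and on $T'$ with parameters $(A',D')$.

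The last two claims follow by applying (a) and (b) to each edge.
\end{proof}

At $\kappa = 1$ we recover \cite[Theorem 1]{landolfi}, together with the hypothesis of nonzero edge coefficients which is implicit there.
By \cite[Theorem 2]{landolfi}, the maximum spanning trees are the trees selected by least-squares cascade regression on the standardized variables.
That regression therefore finds $T$ throughout the identifiable range, although correlated errors may bias its coefficients.

The usual analysis of a spanning tree bounds the change in each correlation separately and compares it with the gap between an edge and its rivals (e.g., \cite{lou}).
Combined with Lemma~\ref{lemma:wielandt}, that argument requires $\log\kappa < z(\rho^0_{ij}) - z(\nu_{ij}\rho^0_{ij})$.
In the example with $\rho = 3/4$ it gives $\kappa < 7/5$ in place of $\kappa<2$.
As $\nu_{ij}\to 1$ with $\rho^0_{ij}$ fixed, it allows $\log\kappa$ of order $1-\nu_{ij}$, whereas the true threshold has order $\sqrt{1-\nu_{ij}}$.

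\section{Certifying edges from observed correlations}
\label{section:certificate}

The tolerances depend on $\Sigma^0$, which is not observed.
Also, $\kappa$ can be large merely because many errors are weakly correlated.
Our second theorem addresses both points.

Let $x = Ax+e$, with $A \in \sparse(T,r)$ and $\cov(e)$ positive definite.
We say the errors have \term{coupling at most $\eta$} if the following holds for each nonroot vertex.
Every nonzero linear combination of the errors in its subtree has correlation of magnitude at most $\eta$ with every nonzero linear combination of the other errors.

By Lemma~\ref{lemma:wielandt}, a $\kappa$-cascade has coupling at most $(\kappa-1)/(\kappa+1)$.
There is no converse independent of $d$.
For example, take a star rooted at its center, whose $m$ leaf errors have common correlation $\epsilon>0$ and are uncorrelated with the root.
Its coupling is at most $\sqrt{\epsilon}$, while $\kappa \geq 1+m\epsilon$.

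\subsection{The certificate}

\begin{theorem}
\label{theorem:certificate}
Let $x = Ax+e$ as above, with coupling at most $\eta<1$.
Suppose two distinct vertices $i$ and $j$ satisfy
\begin{equation}
  \min_{k \notin \set{i,j}} \abs{\rho_{ij\mid k}} > \eta
  \quad\text{and}\quad
  \abs{\rho_{ij}} > \frac{\eta}{\sqrt{1-\eta^2}}.
  \label{equation:certificate}
\end{equation}
Then $\set{i,j}$ is an edge of $T$ and of every maximum spanning tree of $x$.
In particular, if $d-1$ pairs satisfy \eqref{equation:certificate}, then they form $T$, and $T$ is the unique maximum spanning tree.
\end{theorem}

\begin{proof}
A vertex $k$ strictly between $i$ and $j$ in $T$ would have $\abs{\rho_{ij\mid k}} \leq \eta$ by Lemma~\ref{lemma:separation}.
So $\set{i,j}$ is an edge.
Let $\set{u,v}$ be a rival.

If $u = i$, then $\abs{\rho_{iv\mid j}} \leq \eta < \abs{\rho_{ij\mid v}}$ by the same lemma, and \eqref{equation:exchange} gives $\abs{\rho_{iv}} < \abs{\rho_{ij}}$.
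The case $v = j$ is symmetric.

Otherwise the four vertices are distinct.
Given $x_i$, the largest squared partial correlation of $x_u$ with a linear combination of $x_j$ and $x_v$ is $1-(1-\rho_{uj\mid i}^2)(1-\rho_{uv\mid ij}^2)$.
By Lemma~\ref{lemma:separation} this is at most $\eta^2$.
The same holds with $(u,i)$ and $(v,j)$ exchanged.
So Lemma~\ref{lemma:observed} gives $\abs{\rho_{uv}} < \abs{\rho_{ij}}$, and the cut rule applies.
\end{proof}

\subsection{The partial correlation threshold is exact}

The second inequality in \eqref{equation:certificate} can hold only if $\eta < 1/\sqrt2$.
Fix such an $\eta>0$ and choose $\rho$ with $\eta/\sqrt{1-\eta^2} < \rho < 1$.
Take $d = 3$, $\rho_{12} = \rho_{13} = \rho$ and $\rho_{23} = a$, where
\[
  \frac{1-a}{1+a} = \frac{\eta^2(1-\rho^2)}{\rho^2}.
\]
This correlation matrix is positive definite and has $\rho_{12\mid 3} = \eta$.
Regressing $x_1$ and $x_2$ on $x_3$ gives a cascade with root $3$ and coupling $\eta$.
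The pair $\set{1,2}$ is not an edge of its tree.
So the first inequality in \eqref{equation:certificate} cannot even be made nonstrict.

\section{Connections to other models}
\label{section:connections}

Lemma~\ref{lemma:rivals} uses \eqref{equation:sandwich} on only four variables at a time.
To exploit this, consider symmetric matrices $P$ and $Q$ whose principal submatrices $P_S$ and $Q_S$ are positive definite for $\abs{S} \leq 4$, and define
\begin{equation}
  \Delta(P,Q) = \max_{1\leq\abs{S}\leq 4} \log\frac{\lambda_{\max}(P_S^{-1}Q_S)}{\lambda_{\min}(P_S^{-1}Q_S)}.
  \label{equation:distance}
\end{equation}
Each term is Hilbert's projective distance, so $\Delta$ obeys the triangle inequality.
A $\kappa$-cascade has $\Delta(\Sigma^0,\Sigma) \leq \log\kappa$.

\subsection{Pairwise bounds on the error correlations}

If all pairs of errors have correlation $\epsilon>0$, then $\kappa$ grows linearly with $d$.
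The spanning tree nevertheless tolerates a value of $\epsilon$ which does not shrink with $d$.

\begin{corollary}
\label{corollary:pairwise}
Let $x = Ax+e$, with $A\in\sparse(T,r)$ and $\cov(e)$ positive definite, and let $D$ be the diagonal of $\cov(e)$.
Suppose distinct errors have correlation at most $\epsilon$, and edges have nominal correlation at most $\rho_{\max}<1$, in magnitude.
Then an edge $\set{i,j}$ lies in every maximum spanning tree of $x$ if
\[
  7\epsilon\,\frac{1+\rho_{\max}}{1-\rho_{\max}} < \frac{\kappa_{ij}-1}{\kappa_{ij}+1}.
\]
\end{corollary}

\begin{proof}
Scale the variables to have unit nominal variance.
Then $x_l = b_l x_{\pa{l}} + (1-b_l^2)^{1/2}\xi_l$, where the $\xi_l$ are the standardized errors, $\abs{b_l}\leq\rho_{\max}$ and $b_r = 0$.
Put $V = ((1+\rho_{\max})/(1-\rho_{\max}))^{1/2}$.

Take a set $S$ of at most four vertices.
Adding the lowest common ancestor of each pair gives a set $S^+$ of at most seven vertices, closed under this operation.
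For $m \in S^+$, follow the path $l_1 = m, l_2,\dots,l_s$ toward the root, stopping just before the next vertex of $S^+$, or at the root if there is none.
These paths are disjoint because $S^+$ is closed.
Expand $x_m$ in the errors, and let $y_m$ be the sum of the terms on its path.
Then $x_m - y_m$ is zero or a multiple of the next variable of $S^+$.
So the variables of $S$ lie in the span of the $y_m$.

Put $\pi_0 = 1$ and $\pi_k = \abs{b_{l_1}\cdots b_{l_k}}$.
The $k$th coefficient of $y_m$ has magnitude
\[
  \pi_{k-1}(1-b_{l_k}^2)^{1/2} \leq V(\pi_{k-1}-\pi_k).
\]
The coefficients thus have $1$-norm at most $V(1-\pi_s)$, and their $2$-norm is $(1-\pi_s^2)^{1/2} \geq 1-\pi_s$.
By disjointness and Cauchy-Schwarz, any $f = \sum_l c_l\xi_l$ in the span of the $y_m$ has $\norm{c}_1^2 \leq 7V^2\norm{c}_2^2$.
Since $\norm{f}_0 = \norm{c}_2$,
\[
  \bigl\lvert\norm{f}^2 - \norm{f}_0^2\bigr\rvert \leq \epsilon\norm{c}_1^2 \leq 7V^2\epsilon\norm{f}_0^2.
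\]
Hence $\Delta(\Sigma^0,\Sigma) \leq 2\artanh(7V^2\epsilon) < \log\kappa_{ij}$.
Apply Lemma~\ref{lemma:rivals} and the cut rule.
\end{proof}

If every edge has nominal correlation $\rho\in(0,1)$, the right side of the condition is $\rho/(1+\sqrt{1+\rho^2})$.
The whole tree is then recovered when $\epsilon \leq \rho(1-\rho)/34$.

For every such $\rho$, this is the correct order.
Take a path rooted at its middle, with two arms of length $m$.
Put $w_k = \rho^k\sqrt{1-\rho^2}$ and $\lambda = 2\rho/(1+\rho)$.
For $0\leq k,l<m$, give correlation $\lambda w_kw_l$ to the error $k$ steps from one end and the error $l$ steps from the other.
Leave all other pairs uncorrelated.
This matrix is positive definite because $\lambda\sum_k w_k^2<1$, and its off-diagonal entries are at most $2\rho(1-\rho)$.
Every edge still has correlation $\rho$.
The two ends have correlation $\rho^{2m}+\lambda(1-\rho^{2m})^2$, which exceeds $\rho$ for large $m$.
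So $T$ is not a maximum spanning tree.

\subsection{Polytrees}

A \term{polytree} is a tree with arbitrarily oriented edges.
If $A$ is supported on one, we define $\kappa$-cascades, $\Sigma^0$ and the tolerances by the same formulas.
The case $\kappa = 1$ of the following is the population result of \cite{lou,tramontano}.

\begin{corollary}
\label{corollary:polytree}
Lemma~\ref{lemma:rivals} holds for polytrees.
In particular, if $x$ is a $\kappa$-cascade on a polytree, each edge with $\kappa_{ij}>\kappa$ lies in every maximum spanning tree of $x$.
\end{corollary}

\begin{proof}
We use Wright's rule for polytrees \cite[Lemma 3.1]{lou}.
It says that $\rho^0_{uv}$ is zero if two edges of the path from $u$ to $v$ point into the same vertex, and is the product of the edge correlations along the path otherwise.
For a rival of the second kind, the product formula holds on every subpath, and the proof of Lemma~\ref{lemma:rivals} is unchanged.
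For a rival of the first kind, put $\delta = \Delta(\Sigma^0,\Sigma)$.
Since $\delta < \log\kappa_{ij} \leq z(\rho^0_{ij})$, Lemma~\ref{lemma:wielandt} gives $z(\rho_{uv}) \leq \delta/2 < z(\rho_{ij})$.
\end{proof}

\section{Empirical spanning trees}
\label{section:empirical}

Given independent copies $x^1,\dots,x^n$ of $x$, an \term{empirical spanning tree} is a maximum spanning tree for the squared correlations of $\hat\Sigma = \frac1n\sum_k x^k(x^k)^\top$.
Sampling error and error correlation can both be measured by $\Delta$, and so their effects add.

\begin{corollary}
\label{corollary:samples}
There is an absolute constant $C$ with the following property.
Let $x$ be a $\kappa$-cascade on a tree or polytree.
Suppose every unit-variance linear combination of its components has sub-Gaussian norm at most $K$.
Let $\gamma,\zeta\in(0,1]$ and
\[
  n \geq CK^4\gamma^{-2}\log(d/\zeta).
\]
Then, with probability at least $1-\zeta$, all edges with $\log(\kappa_{ij}/\kappa) \geq \gamma$ lie in every empirical spanning tree.
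\end{corollary}

\begin{proof}
We use \cite[Theorem 4.6.1]{vershynin}.
It concerns an $n\times m$ matrix with independent, zero-mean, isotropic rows of sub-Gaussian norm at most $K$.
With probability at least $1-2\exp(-t^2)$, its singular values are within $C_0K^2(\sqrt m+t)$ of $\sqrt n$, where $C_0$ is absolute.

Apply this to the rows $\Sigma_S^{-1/2}x^k_S$ for each of the at most $d^4$ sets $S$ in \eqref{equation:distance}, with $t^2 = \log(2d^4/\zeta)$.
For $C$ large enough, $C_0K^2(2+t)/\sqrt n \leq \gamma/8$.
So with probability at least $1-\zeta$ we have $\Delta(\Sigma,\hat\Sigma) \leq 4\artanh(\gamma/8) < \gamma$.
Then $\Delta(\Sigma^0,\hat\Sigma) < \log\kappa+\gamma$, and Lemma~\ref{lemma:rivals} or Corollary~\ref{corollary:polytree} applies.
\end{proof}

For comparison, take Gaussian errors, $\kappa = 1$, and edge correlations of magnitude between $\rho_{\min}$ and $\rho_{\max}$.
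Since $\mu_{ij} \geq \rho_{\min}(1-\rho_{\max}^2)^{1/2}$, a sample of size of order
\[
  \frac{\log d}{\rho_{\min}^2(1-\rho_{\max})}
\]
suffices.
The bound in \cite{lou} for the same method has $(1-\rho_{\max})^2$ in the denominator.
For rooted trees, Lemma~\ref{lemma:nominal}(iii) shows that the faithfulness parameter of \cite{wang} is $c = \min\tanh\log\kappa_{ij}$.
So the spanning tree attains the rate $c^{-2}\log d$ which is shown there to be minimax.

\section{Conclusion}
\label{section:conclusion}

Each edge of a tree linear cascade has an explicit tolerance for correlated errors.
Below it the maximum spanning tree contains the edge, and at or above it the distribution need not determine the edge (Theorem~\ref{theorem:main}).
Given a bound on the coupling, edges can also be certified from observed correlations (Theorem~\ref{theorem:certificate}).

\paragraph{Limitations and future work}
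The threshold is a worst case over the error covariance, so a particular cascade may be recoverable beyond it.
A bound on $\kappa$ or $\eta$ for the true errors must come from knowledge of the system.
We do not claim that the second inequality in \eqref{equation:certificate}, the constant in Corollary~\ref{corollary:pairwise}, or the threshold for polytrees is best possible.
Our four-vector inequalities use scalar variables, and we leave open their analogues for vector-valued vertices and for the dynamical networks of \cite{materassi}.

\section*{APPENDIX}

\subsection{Perturbing the nominal correlations}

We call two inner products \term{$\delta$-close} if, after multiplying one by a positive constant,
\[
  \norm{f}_0^2 \leq \norm{f}^2 \leq \exp(\delta)\norm{f}_0^2
  \quad\text{for all } f.
\]
The constant affects no correlation.
On the span of any four or fewer variables, $\Sigma^0$ and $\Sigma$ are $\Delta(\Sigma^0,\Sigma)$-close.

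The first two lemmas are forms of Wielandt's inequality and Wright's rule.
We include their short proofs.

\begin{lemma}
\label{lemma:wielandt}
Let $\rho^0$ and $\rho$ be the correlations of two linearly independent vectors in two $\delta$-close inner products.
Then $\abs{z(\rho)-z(\rho^0)} \leq \delta/2$.
The same holds for their partial correlations given a vector outside their span.
\end{lemma}

\begin{proof}
The maximum over $t\in\R$ of $2t\ip{f}{g}/(\norm{f}^2+t^2\norm{g}^2)$ is $\abs{\rho}$.
So
\[
  \exp(2z(\rho)) = \frac{1+\abs\rho}{1-\abs\rho} = \max_{t}\frac{\norm{f+tg}^2}{\norm{f-tg}^2}.
\]
Changing the inner product changes each ratio by a factor between $\exp(-\delta)$ and $\exp(\delta)$.
For partial correlations given $h$, apply this to the residual norms $\min_t\norm{f-th}$, which are also $\delta$-close.
\end{proof}

\begin{lemma}
\label{lemma:nominal}
The nominal covariance of a cascade on $(T,r)$ has the following properties.

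(i) $\rho^0_{uv}$ is the product of the edge correlations along the path from $u$ to $v$.
Hence $\rho^0_{uv\mid k} = 0$ for $k$ strictly between $u$ and $v$.

(ii) For any choice of root, the root variable and the residuals of the other variables on their parents are mutually orthogonal.

(iii) For an edge $\set{i,j}$ and $k\notin\set{i,j}$, we have $z(\rho^0_{ij\mid k}) \geq \log\kappa_{ij}$.
Equality holds if $k$ lies on an edge attaining $\nu_{ij}$.
\end{lemma}

\begin{proof}
Of two distinct vertices, one, say $u$, is outside the subtree of the other, say $v$.
Then $x_u$ and $x_{\pa{v}}$ are combinations of errors other than $e_v$, and so are nominally orthogonal to $e_v$.
This gives $\rho^0_{uv} = \rho^0_{u\pa{v}}\rho^0_{\pa{v}v}$, and (i) follows by induction on the path length.

For (ii), take any root.
By (i), the residual at $v$ is orthogonal to all variables outside the subtree of $v$.
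If $u$ is outside that subtree, so is its parent, if it has one.
This proves (ii).

For (iii), suppose $k$ is on the side of $j$, and put $\rho = \rho^0_{ij}$ and $b = \rho^0_{jk}$.
By (i), $\abs{b} \leq \nu_{ij}$ and $\rho^0_{ik} = \rho b$.
So
\[
  \rho^0_{ij\mid k} = \rho\sqrt{\frac{1-b^2}{1-\rho^2b^2}},
  \quad
  \sinh z(\rho^0_{ij\mid k}) = \abs\rho\sqrt{\frac{1-b^2}{1-\rho^2}}.
\]
The last quantity is at least $\mu_{ij}$, with equality if $\abs b = \nu_{ij}$.
\end{proof}

The next lemma handles a rival which shares no endpoint with the edge.
The idea is that a tie between the two pairs makes them congruent after scaling.
The congruence produces two right angles, and we show that a small perturbation of the nominal inner product cannot produce both.

\begin{lemma}
\label{lemma:four}
Let $x_u,x_i,x_j,x_v$ be nominal unit vectors with $\ip{x_i}{x_j}_0 = \rho\in(0,1)$ and
\[
  x_u = ax_i + \sqrt{1-a^2}\,\xi_u,
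  \qquad
  x_v = bx_j + \sqrt{1-b^2}\,\xi_v,
\]
where $\xi_u,\xi_v$ are nominally orthonormal and orthogonal to $x_i,x_j$, and $\abs a,\abs b \leq \nu<1$.
If a $\delta$-close inner product has $\abs{\rho_{uv}} \geq \abs{\rho_{ij}}$, then
\[
  \sinh\delta \geq \rho\sqrt{\frac{1-\nu^2}{1-\rho^2}}.
\]
\end{lemma}

\begin{proof}
Nominally, $\abs{\rho^0_{uv}} = \abs{ab}\rho < \rho$.
Convex combinations of the two inner products are also $\delta$-close to the nominal one.
So by continuity we may assume $\abs{\rho_{uv}} = \abs{\rho_{ij}}$.
There are then nonzero $\alpha,\beta\in\R$ for which $(\alpha x_u,\beta x_v)$ and $(x_i,x_j)$ have the same Gram matrix in the perturbed inner product.
Define
\[
  f_\pm = \frac{x_i\pm x_j}{\sqrt2},
  \qquad
  g_\pm = \frac{\alpha x_u\pm\beta x_v}{\sqrt2}.
\]
Then $\norm{f_\pm} = \norm{g_\pm}$.
So, for each sign, $f_\pm+g_\pm$ is orthogonal to $f_\pm-g_\pm$ in the perturbed inner product.

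We compute the nominal angles of these pairs.
Put
\[
\begin{gathered}
  m = \frac{\alpha a+\beta b}{2}, \qquad h = \frac{\alpha a-\beta b}{2},\\
  \tau = \frac{\alpha^2(1-a^2)+\beta^2(1-b^2)}{2} > 0.
\end{gathered}
\]
The vectors $f_\pm$ are nominally orthogonal, with $\norm{f_\pm}_0^2 = 1\pm\rho$.
The vector $g_\pm - mf_\pm - hf_\mp$ is nominally orthogonal to both and has squared norm $\tau$.
So $g_\pm$ is $mf_\pm$ plus a vector orthogonal to $f_\pm$ of norm $q_\pm\norm{f_\pm}_0$, where
\[
  q_\pm^2 = \frac{\tau+h^2(1\mp\rho)}{1\pm\rho},
  \qquad 0<q_+<q_-.
\]
Therefore $f_\pm+g_\pm$ and $f_\pm-g_\pm$ have nominal inner product $(1-m^2-q_\pm^2)\norm{f_\pm}_0^2$ and span a parallelogram of area $2q_\pm\norm{f_\pm}_0^2$.
The magnitude of the ratio of these numbers is $\sinh z$ of their nominal correlation.
With $\sigma = \sinh(\delta/2)$, Lemma~\ref{lemma:wielandt} gives
\begin{equation}
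  \abs{1-m^2-q_\pm^2} \leq 2\sigma q_\pm.
  \label{equation:angles}
\end{equation}

Put $R = (m^2+q_+q_-)^{1/2}$.
We claim that
\begin{equation}
  2\sigma \geq (q_- - q_+)/R.
  \label{equation:gap}
\end{equation}
Adding the two inequalities \eqref{equation:angles} gives $q_-^2-q_+^2 \leq 2\sigma(q_-+q_+)$, which proves the claim if $R\geq1$.
If $R<1$, it follows from
\[
\begin{aligned}
  2\sigma q_+ &\geq 1-(m^2+q_+^2) \\
  &\geq R-\frac{m^2+q_+^2}{R} = \frac{q_+(q_- - q_+)}{R}.
\end{aligned}
\]

It remains to eliminate $\alpha$ and $\beta$.
Put $c = (1-\rho^2)^{-1/2}$ and $\lambda = 1-\nu^2$.
Since $q_-^2/q_+^2 \geq (1+\rho)/(1-\rho)$,
\[
  \frac{(q_- - q_+)^2}{2q_+q_-} = \frac12\Bigl(\frac{q_-}{q_+}+\frac{q_+}{q_-}\Bigr)-1 \geq c-1.
\]
Also $q_+q_- \geq \tau c$, and $m^2 \leq (\alpha^2a^2+\beta^2b^2)/2 \leq \tau(1-\lambda)/\lambda$.
Using these bounds in \eqref{equation:gap},
\[
\begin{aligned}
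  \cosh\delta = 1+2\sigma^2
  &\geq 1+\frac{c-1}{1+(1-\lambda)/(\lambda c)} \\
  &= \frac{1-\lambda+\lambda c^2}{1-\lambda+\lambda c}
  \geq \sqrt{1-\lambda+\lambda c^2}.
\end{aligned}
\]
The last step uses $(1-\lambda+\lambda c)^2 \leq 1-\lambda+\lambda c^2$, which is convexity of the square.
Thus $\sinh^2\delta \geq \lambda(c^2-1) = (1-\nu^2)\rho^2/(1-\rho^2)$.
\end{proof}

\begin{lemma}
\label{lemma:rivals}
Let $\Sigma$ be symmetric, with positive definite principal submatrices of order at most four.
If $\Delta(\Sigma^0,\Sigma) < \log\kappa_{ij}$, then $\abs{\rho_{uv}} < \abs{\rho_{ij}}$ for every rival $\set{u,v}$ of the edge $\set{i,j}$.
\end{lemma}

\begin{proof}
Put $\delta = \Delta(\Sigma^0,\Sigma)$.
If $u = i$, Lemmas~\ref{lemma:wielandt} and \ref{lemma:nominal} give
\[
  z(\rho_{iv\mid j}) \leq \delta/2 < \log\kappa_{ij}-\delta/2 \leq z(\rho_{ij\mid v}),
\]
and \eqref{equation:exchange} gives the result.
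The case $v = j$ is symmetric.

Otherwise, scale the four variables to have unit nominal variance and $\rho^0_{ij}>0$.
This is possible since $\kappa_{ij}>1$.
By Lemma~\ref{lemma:nominal}(i), they have the form in Lemma~\ref{lemma:four} with $a = \rho^0_{ui}$, $b = \rho^0_{jv}$ and $\nu = \nu_{ij}$.
Since $\sinh\delta < \mu_{ij}$, that lemma rules out $\abs{\rho_{uv}} \geq \abs{\rho_{ij}}$.
\end{proof}

\subsection{Cascades with bounded coupling}

The last two lemmas involve only the observed inner product.
The first turns coupling into a bound on partial correlations.
The second plays the role of Lemma~\ref{lemma:four}.

\begin{lemma}
\label{lemma:separation}
Suppose the coupling is at most $\eta$.
Let $P$ and $Q$ be distinct components of $T$ after deleting a vertex $k$.
Let $f$ and $g$ be nonzero linear combinations of the variables in $P$ and in $Q$, respectively.
Then the partial correlation $\theta$ of $f$ and $g$ given $x_k$ satisfies $\abs\theta\leq\eta$.
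\end{lemma}

\begin{proof}
One of the components, say $P$, is the subtree of a child of $k$.
So $f$ is a multiple of $x_k$ plus a nonzero combination $f'$ of the errors in $P$.
Both $x_k$ and $g$ are combinations of the other errors.
Hence the residual of $f$ on $x_k$ and $g$ has squared norm at least $(1-\eta^2)\norm{f'}^2$.
The residual of $f$ on $x_k$ has squared norm at most $\norm{f'}^2$.
The ratio of these squared norms is $1-\theta^2$.
\end{proof}

\begin{lemma}
\label{lemma:observed}
Let $x_u,x_i,x_j,x_v$ be linearly independent, let $0\leq\eta<1$, and put $w = \rho_{uv\mid ij}$.
Suppose
\begin{equation}
\begin{aligned}
  (1-\rho_{uj\mid i}^2)(1-w^2) &\geq 1-\eta^2,\\
  (1-\rho_{iv\mid j}^2)(1-w^2) &\geq 1-\eta^2.
\end{aligned}
  \label{equation:weak}
\end{equation}
Suppose also that $\abs{\rho_{ij\mid u}}$ and $\abs{\rho_{ij\mid v}}$ exceed $\eta$, and that $\abs{\rho_{ij}} > \eta/\sqrt{1-\eta^2}$.
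Then $\abs{\rho_{uv}} < \abs{\rho_{ij}}$.
\end{lemma}

\begin{proof}
The statement is unchanged by multiplying the vectors by nonzero scalars.
Take $x_i$ and $x_j$ to be unit vectors with $\rho = \rho_{ij}>0$, and put $s = \sqrt{1-\rho^2}$.
The unit vectors $n_j = (x_i-\rho x_j)/s$ and $n_i = (x_j-\rho x_i)/s$ are orthogonal to $x_j$ and to $x_i$, respectively.
Scale $x_u$ and $x_v$ so that
\[
\begin{aligned}
  x_u &= y_ux_j+\alpha n_j+\bar\alpha p_u,\\
  x_v &= y_vx_i+\beta n_i+\bar\beta p_v.
\end{aligned}
\]
Here $y_u,y_v\in\R$, $\alpha,\beta\in[0,1)$, $\bar\alpha = \sqrt{1-\alpha^2}$ and $\bar\beta = \sqrt{1-\beta^2}$.
The unit vectors $p_u,p_v$ are orthogonal to $x_i$ and $x_j$, and $w = \ip{p_u}{p_v}$.
Since $\ip{x_j}{n_i} = \ip{x_i}{n_j} = s$ and $\ip{n_i}{n_j} = -\rho$, we have $\ip{x_u}{x_v} = \rho y_uy_v+N$, where
\[
  N = s(\beta y_u+\alpha y_v) - \rho\alpha\beta + \bar\alpha\bar\beta w.
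\]
Also $\norm{x_u}\norm{x_v} = \sqrt{(1+y_u^2)(1+y_v^2)} \geq 1+\abs{y_uy_v}$.
So it suffices to prove $\abs N<\rho$.

First we bound $N$ from above.
By \eqref{equation:exchange} and \eqref{equation:weak},
\[
\begin{aligned}
  (1-\rho_{uj}^2)&(1-\rho_{ij\mid u}^2)(1-w^2) \\
  &= s^2(1-\rho_{uj\mid i}^2)(1-w^2) \geq s^2(1-\eta^2).
\end{aligned}
\]
Since $\abs{\rho_{ij\mid u}}>\eta$, this gives $(1-\rho_{uj}^2)(1-w^2) > s^2$.
Substituting $1-\rho_{uj}^2 = 1/(1+y_u^2)$ yields $s^2y_u^2+w^2<\rho^2$.
The same holds for $y_v$.
Use Cauchy-Schwarz and the identity $(\alpha+\beta)^2+\bar\alpha^2\bar\beta^2 = (1+\alpha\beta)^2$ to obtain
\[
\begin{aligned}
  N+\rho\alpha\beta
  &\leq (\alpha+\beta)\,s\max\set{\abs{y_u},\abs{y_v}} + \bar\alpha\bar\beta\abs w \\
  &< (1+\alpha\beta)\rho.
\end{aligned}
\]
So $N<\rho$.

Next we bound $N$ from below.
Put $t_u = (sy_u-\rho\alpha)/\bar\alpha$ and $t_v = (sy_v-\rho\beta)/\bar\beta$, so that
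\[
  N-\rho\alpha\beta = \bar\alpha\beta t_u+\alpha\bar\beta t_v+\bar\alpha\bar\beta w.
\]
The residual of $x_u$ on $x_i$ is $\bar\alpha(t_un_i+p_u)$, and so $1-\rho_{uj\mid i}^2 = 1/(1+t_u^2)$.
Then \eqref{equation:weak} gives
\[
  t_u^2+w^2 \leq \frac{\eta^2(1-w^2)}{1-\eta^2} < \rho^2,
\]
and the same holds for $t_v$.
Finally,
\[
\begin{aligned}
  (\bar\alpha\beta+\alpha\bar\beta)^2+\bar\alpha^2\bar\beta^2
  &= 1-\alpha^2\beta^2+2\alpha\beta\bar\alpha\bar\beta \\
  &\leq (1+\alpha\beta)^2.
\end{aligned}
\]
Cauchy-Schwarz, applied as before, gives $\abs{N-\rho\alpha\beta} < (1+\alpha\beta)\rho$.
So $N>-\rho$.
\end{proof}

\end{document}
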